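# Interior Eigenvector Estimation Using Neural Networks: Lower Bounds for Energies Affine in the Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—The feedback neural network (NN) of Mathew and Reddy finds eigenvectors for the eigenvalue of smallest magnitude of an $N\times N$ symmetric matrix. It is exact and uses $N$ neurons per vector, but it excludes indefinite matrices. In this paper, we show what it costs to remove this exclusion. We consider cascades of NN's whose energy functions are affine in the matrix, and ask for the middle eigenvector. The main result concerns energies and output maps that are polynomials of degree at most $d$. If all global minimizers are unsaturated and have output error at most $\varepsilon$, then the number of neurons is at least

$$\min\{(N-1)^2/32,\ cN\log(1/\varepsilon)/\log(Nd)-N\},$$

where $c>0$ is absolute. The minimizers may be degenerate and the coefficients arbitrarily large. For fixed $d\ge4$, fixed eigenvalue gap and $\varepsilon$ below a fixed negative power of $N$, this is sharp to a factor of order $\log N$. For NN's with continuously varying nondegenerate minimizers that approximate the derivative of the eigenvector, we obtain the sharp order, including the dependence on the gap. For exact NN's with such minimizers, we also find the least size needed locally at a repeated eigenvalue.

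## I. INTRODUCTION

An eigenvector at either end of the spectrum of a symmetric matrix $R$ can be computed by letting a small feedback NN settle at a minimum of its energy. Mathew and Reddy [1] used the energy

$$J=\sum_{i=1}^M w_i^TRw_i+\mu\sum_{i=1}^M(w_i^Tw_i-1)^2+\alpha\sum_{i<j}(w_i^Tw_j)^2. \tag{1.1}$$

Let $R$ be positive definite, let its smallest eigenvalue $\lambda$ have multiplicity $D\ge M$, and let $\mu>\lambda/2$ and $\alpha>0$. They proved that the minimizers consist of $M$ orthogonal eigenvectors for $\lambda$. They extended this to the eigenvalue of smallest magnitude of any symmetric matrix that is not indefinite.

The energy (1.1) is affine in $R$. The entries of $R$ therefore serve directly as connection weights, and an unbiased estimate of $R$ gives an unbiased gradient. The question addressed here is how many neurons a design with this property needs when $R$ is indefinite, so that the wanted eigenvalue lies inside the spectrum.

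The usual affine energies reach an interior eigenvector by also computing all the eigenvectors on one side of it. This is true of the principles of Fan [2] and Gross *et al.* [3], the inflation method of Mathew *et al.* [4], and the penalty methods of Wen *et al.* [5] and Gao *et al.* [6]. Wang and Zunger [7] and Zhao and Neuscamman [8] target a single interior eigenvector, but use $R^2$. Ding *et al.* [9] name the lack of a variational principle for an individual excited state as one of the difficulties in computing such states.

Lower bounds are known for algorithms that query the matrix. Simchowitz *et al.* [10] and Braverman *et al.* [11] bounded the number of matrix-vector products needed for extreme eigenproblems. Dereziński *et al.* [12] and Shamir [13] showed that linear systems with condition number $\kappa$ need order $\kappa\log(1/\varepsilon)$ products. Dorn *et al.* [14] treated scalar queries by conditioning on affine slices. These results allow arbitrary computation between queries, but they do not bound the size of a feedback NN. Such an NN solves an extreme eigenproblem or a positive definite system exactly with $N$ neurons.

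In this paper, we allow any sequence of such exact minimizations and count only the neurons. We show that, for the middle eigenvector, they save little over an unrolled polynomial iteration. Theorem 3.1 proves this for polynomial energies, with no nondegeneracy or continuity assumption on the minimizers. Theorem 3.2 gives the sharp dependence on the gap, under such an assumption and for accuracy of the derivative. Both rest on one observation. Along a line of matrices that leaves a minimizer fixed, the sensitivity of the minimizer has only real poles, whereas that of an interior eigenvector can have a nonreal pole with a residue of large rank.

Section II formulates the problem. Section III contains the lower bounds, Section IV gives NN's that attain them, and Section V states our conclusions.

## II. NETWORK MODEL AND FORMULATION OF THE PROBLEM

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

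An *NN with $n\ge1$ neurons* has a state $z=(z_1,\dots,z_s)\in[-1,1]^n$, divided into any number of blocks called stages. Stage $j$ has the energy

$$J_j(z_1,\dots,z_j;R)=\operatorname{tr}\big(A_j(z_1,\dots,z_j)R\big)+b_j(z_1,\dots,z_j), \tag{2.1}$$

and the output is $\psi(z)$. The maps $A_j,b_j,\psi$ are $C^2$ near the cube and do not depend on $R$. The NN has *degree $d$* if they are polynomials of degree at most $d$, where $d\ge1$. Thus (1.1) is a single stage of degree four.

A state is a *settling state* for $R$ if each $z_j$ is a global minimizer of $J_j$ over its cube, with the earlier stages held fixed. It is *unsaturated* if it lies in the open cube, which is the range of sigmoidal neurons.

A *regular response* on a set of matrices is a continuous map $R\mapsto z(R)$ into the open cube such that each $z_j(R)$ is a local minimizer of $J_j$ with positive definite Hessian. In that case we put $w(R)=\psi(z(R))$.

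Let $g(z;R)$ be the vector with blocks $\nabla_{z_j}J_j$, and let $H=\partial g/\partial z$. Both are affine in $R$, so the derivative $g_R$ depends only on $z$. The matrix $H$ is block triangular, and its diagonal blocks $H_j$ are the Hessians of the stages. By the implicit function theorem, a regular response agrees locally with a $C^1$ solution of $g=0$ defined on an open set. Derivatives of $w$ refer to this solution.

*Lemma 2.1:* Suppose all $H_j(z;R)$ are positive definite, and let $\Delta$ be symmetric. Then

$$H(z;R+t\Delta)=H(z;R)(I+tG), \tag{2.2}$$

where $G$ has only real eigenvalues. Suppose further that $g_R[\Delta]=0$, and that a regular response with $z(R)=z$ is defined on a segment of the line $R+t\Delta$ containing $R$. Then on this segment the response equals $z$, the matrix $I+tG$ is invertible, and

$$Dw(R+t\Delta)=-D\psi(z)\,(I+tG)^{-1}H(z;R)^{-1}g_R. \tag{2.3}$$

*Proof:* The matrix $G$ is block triangular. Each diagonal block is $H_j^{-1}$ times a symmetric matrix, and so is similar to a symmetric matrix.

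If $g_R[\Delta]=0$, then $g(z;R+t\Delta)=0$ for every $t$. The set of $t$ at which the response equals $z$ is closed by continuity, and open by local uniqueness in the implicit function theorem. Regularity makes $H$ invertible on the segment, and differentiating $g=0$ gives (2.3). ∎

The flatness of such level sets, and the operator $G$, are familiar in differential geometry from the work of Hartman and Nirenberg [15] and Ferus [16].

Now let $N=2m+1$ and $0<\gamma\le1/6$, and let $e_0$ be the first coordinate vector. Consider symmetric matrices with $\|R\|<1$ whose eigenvalues satisfy

$$\lambda_1\ge\dots\ge\lambda_m>2\gamma,\qquad|\lambda_{m+1}|<\gamma,\qquad-2\gamma>\lambda_{m+2}\ge\dots\ge\lambda_N .$$

Let $v(R)$ be the orthogonal projection of $e_0$ on the eigenspace of $\lambda_{m+1}$. Let $\Omega_\gamma$ be the set of these matrices with $|v(R)|>1/2$. Our problem is to estimate the eigenvector $v(R)$ on $\Omega_\gamma$. An NN is *$\varepsilon$-accurate at $R$* if every settling state is unsaturated and satisfies $|\psi(z)-v(R)|\le\varepsilon$.

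We shall use the test matrices

$$R(X,x)=3\gamma\begin{bmatrix}0&x^T\\x&X\end{bmatrix}, \tag{2.4}$$

where $|x|\le1/10$, and $X$ is symmetric with $m$ eigenvalues of each sign, all of magnitude at least $9/10$.

The bracketed matrix has middle eigenvalue $\lambda$ with $|\lambda|\le1/10$, and its other eigenvalues have magnitude at least $4/5$. An eigenvector for $\lambda$ is $(1,u)$, where $u=-(X-\lambda I)^{-1}x$. Hence $|u|\le\frac54|x|$, $\lambda=x^Tu$, and $v=(1,u)/(1+|u|^2)$. It follows that $R(X,x)\in\Omega_\gamma$ whenever its norm is below one, and that

$$|v_\perp+X^{-1}x|\le4|x|^3\le|x|^2. \tag{2.5}$$

Here $\perp$ denotes the last $2m$ components.

Put $k=\lceil m/2\rceil$ and, for a real $m\times m$ matrix $C$,

$$\Sigma=\begin{bmatrix}-I_m&0\\0&I_m\end{bmatrix},\qquad\Gamma(C)=\begin{bmatrix}0&C\\C^T&0\end{bmatrix}.$$

The next lemma uses an extreme point argument of the kind given by Pataki [17].

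*Lemma 2.2:* Every space of $m\times m$ matrices of codimension at most $m^2/4$ contains a $C$ with $\|C\|=1$ such that

$$V^T(\Sigma+t\Gamma(C))^{-1}V=\frac1{1+t^2}I_k \tag{2.6}$$

for some $2m\times k$ matrix $V$ with orthonormal columns.

*Proof:* Let $C$ be an extreme point of the spectral unit ball of the space, and suppose that $j$ of its singular values are below one. In singular bases, small changes of the corresponding $j\times j$ block keep the norm at most one. By extremality, no nonzero change of this form lies in the space. Hence $j^2\le m^2/4$, and at least $k$ singular values equal one.

Let the upper half of $V$ be zero and the lower half consist of $k$ corresponding right singular vectors. Then $\Gamma^2V=V$, $V^T\Sigma V=I$ and $V^T\Gamma V=0$. Since $(\Sigma+t\Gamma)^2=I+t^2\Gamma^2$, (2.6) follows. ∎

## III. ANALYSIS OF THE NUMBER OF NEURONS

### A. Lower Bound for Polynomial Energies

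*Theorem 3.1:* There is an absolute constant $C_0$ with the following property. If an NN of degree $d$ with $n\le m^2/8$ neurons is $\varepsilon$-accurate at every $R\in\Omega_\gamma$, then

$$\varepsilon\ge(Nd)^{-C_0(1+n/N)}. \tag{3.1}$$

The same holds for a randomly chosen NN of this size and degree that is $\varepsilon$-accurate at each $R\in\Omega_\gamma$ with probability at least $2/3$.

We use four classical facts.

- **(F1)** A polynomial map $\mathbb R^\ell\to\mathbb R^\ell$ of degree at most $d$ takes each value at no more than $d^\ell$ nonsingular points (Bézout). By the area formula, the integral of its absolute Jacobian determinant over the preimage of a set $A$ is therefore at most $d^\ell\operatorname{vol}A$. See [18] for this type of estimate.
- **(F2)** Let a measurable subset of a convex body in $\mathbb R^\ell$ have at least a fraction $\beta$ of its volume. Then the supremum of $|Q|$ on the body is at most $(4\ell/\beta)^{\deg Q}$ times its supremum on the subset, for every real polynomial $Q$ (Brudnyi and Ganzburg [19]).
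- **(F3)** Every convex body $L\subset\mathbb R^\ell$ satisfies $X_c+\mathcal E\subset L\subset X_c+\ell\mathcal E$ for some point $X_c$ and some ellipsoid $\mathcal E$ centered at zero (John [20]).
- **(F4)** For a polynomial $\chi$ and $0<\tau\le1$, we have $|\chi(i)|\le(3/\tau)^{\deg\chi}\max_{[-\tau,\tau]}|\chi|$ (Bernstein; see [21]).

*Proof of Theorem 3.1:* We may assume $0<\varepsilon\le1/100$. All constants in $O(\cdot)$ are absolute.

Choose $X$ uniformly in the ball $\|X-\Sigma\|_F\le1/10$ of symmetric matrices, which has dimension $\nu=m(2m+1)$. Independently, choose $x$ uniformly in $[-r,r]^{2m}$, where $r=\sqrt{\varepsilon/(2m)}$. Then $R(X,x)\in\Omega_\gamma$. We use only that the NN is $\varepsilon$-accurate at $R(X,x)$ with probability at least $2/3$. In the randomized case, some realization of the NN has this property by averaging. Put

$$e(z,X,x)=\psi_\perp(z)+X^{-1}x .$$

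*Step 1 (Perturbation).* Subtract $\xi_j^Tz_j$ from $J_j$, where $\xi$ is independent and uniform in the ball $|\xi|\le\eta$ of $\mathbb R^n$. An unsaturated settling state now satisfies $g=\xi$.

For fixed $R$, every limit of settling states as $\xi\to0$ is a settling state of the original NN. By compactness and (2.5), we can therefore fix $\eta>0$ so small that, with probability at least $1/2$, all settling states are unsaturated and have $|e|\le3\varepsilon$.

With the earlier stages fixed, the minimum energy of stage $j$ is concave in $\xi_j$. It is differentiable almost everywhere, and at such points the minimizer is unique. By induction on $j$, the settling state is almost surely unique.

On triples $(z,X,x)$, define the measure

$$d\omega=|\det H|\,dz\,dX\,dx\,/\,\mathcal V,$$

where $\mathcal V$ is the volume of the range of $(\xi,X,x)$. Consider the following semialgebraic sets, in which $z$ is unsaturated and $x\in[-r,r]^{2m}$.

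- $T$ is the set on which $\|X-\Sigma\|_F\le1/10$, $|g|\le\eta$, and $z$ is a settling state for the perturbation $\xi=g(z;R(X,x))$.
- $T_0$ is the part of $T$ on which $|e|\le3\varepsilon$.
- $T^+$ is the set on which $\|X-\Sigma\|_F\le1/5$ and $|g|\le2\eta$.

By the area formula, $\omega(T)$ is the expected number of unsaturated settling states, and $\omega(T_0)$ counts those with $|e|\le3\varepsilon$. Together with (F1), this gives

$$\omega(T)\le1,\qquad\omega(T_0)\ge\tfrac12,\qquad\omega(T^+)\le K:=2^{\nu+n}d^n. \tag{3.2}$$

*Step 2 (Small minors).* Where $H$ is invertible, define the $2m\times2m$ matrix

$$E=X^{-1}-D\psi_\perp(z)H^{-1}g_x .$$

Let $\mathcal I,\mathcal J$ be index sets of size $k$. Fix $X$ and the components of $x$ outside $\mathcal J$. The map $(z,x_{\mathcal J})\mapsto(g,e_{\mathcal I})$ has degree at most $d$, and its Jacobian determinant is $\det H\det E_{\mathcal{IJ}}$. On $T_0$ its values lie in $\{|\xi|\le\eta\}\times[-3\varepsilon,3\varepsilon]^k$. Applying (F1) and integrating over the fixed variables, we get

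$$\int_{T_0}|\det E_{\mathcal{IJ}}|\,d\omega\le d^{n+k}(3\varepsilon/r)^k .$$

Let $|E|_k$ be the sum of the absolute values of these minors. There are at most $16^m$ of them. By Markov's inequality, the part $T_1$ of $T_0$ on which $H$ is invertible and

$$|E|_k\le\theta:=4\cdot16^md^{n+k}\big(3\sqrt{2m\varepsilon}\big)^k \tag{3.3}$$

has $\omega(T_1)\ge1/4$.

*Step 3 (Choice of one state).* For fixed $(z,x)$, let $L_1\subset L\subset L^+$ be the sections of $T_1,T,T^+$ in the variable $X$. Let $a_1,a,a^+$ be the integrals of $|\det H|$ over them. By (3.2),

$$\omega(T_1)-\frac{\omega(T)}{10}-\frac{\omega(T^+)}{10K}>0 .$$

Hence we can fix $(z,x)$, for the rest of the proof, so that

$$a_1>a/10,\qquad a_1>a^+/(10K). \tag{3.4}$$

We now regard $H$ and $E$ as functions of $X$. The set $L^+$ is compact and convex. So is $L$, because the settling conditions

$$J_j(z_1,\dots,z_j;R)-g_j^Tz_j\le J_j(z_1,\dots,z_{j-1},y;R)-g_j^Ty\quad\text{for all }y\text{ in the cube}$$

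are affine in $X$. Both sets have positive volume by (3.4). Every $H_j$ is positive semidefinite on $L$.

*Step 4 ($L$ is long in most directions).* Define a Euclidean norm on symmetric matrices by

$$\|\Delta\|_*^2=100\|\Delta\|_F^2+|g_X[\Delta]|^2/\eta^2,$$

and let $\mathcal B$ be its unit ball. For any $X_0\in L$ we have $X_0+\mathcal B\subset L^+$ and $L\subset X_0+3\mathcal B$.

The polynomial $\det H$ has degree at most $n$. By (F2), $|\det H|$ exceeds $(9\nu)^{-n}\max_{L^+}|\det H|$ on at least half of $L^+$. The second inequality in (3.4) therefore gives

$$\operatorname{vol}L\ge\frac{\operatorname{vol}\mathcal B}{20K(9\nu)^n}.$$

Take $X_c$ and $\mathcal E$ from (F3). In the norm $\|\cdot\|_*$, the semiaxes of $\mathcal E$ are at most $3$. Their product is at least $\nu^{-\nu}/(20K(9\nu)^n)$, which is at least $(Nd)^{-O(m^2)}$.

Let $\sigma$ be the $j$th smallest semiaxis, where $j=\lfloor m^2/8\rfloor+1$. The product is at most $\sigma^j3^\nu$, so $\sigma\ge(Nd)^{-O(1)}$. Discard the $j-1$ shortest axes, and intersect the span of the others with $\ker g_X$. This gives a space $\mathcal K$ of codimension at most $m^2/8+n\le m^2/4$ such that

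$$X_c+\Delta\in L\quad\text{whenever }\Delta\in\mathcal K\text{ and }\|\Delta\|_F\le\sigma/10. \tag{3.5}$$

Also, for $X\in L$, the point $X_c-(X-X_c)/\nu$ lies in $L$. Since $H_j$ is affine and positive semidefinite on $L$, this gives $H_j(X)\preceq(\nu+1)H_j(X_c)$. Hence

$$0<\max_L\det H\le(\nu+1)^n\det H(X_c). \tag{3.6}$$

In particular, every $H_j(X_c)$ is positive definite.

*Step 5 (Choice of a line).* Write $X_c=P^T\Sigma P$ with $\|P\|\le2$. Apply Lemma 2.2 to the space of $C$ with $P^T\Gamma(C)P\in\mathcal K$. Put $\Delta=P^T\Gamma(C)P$ and $U=P^TV$. Then

$$U^T(X_c+t\Delta)^{-1}U=(1+t^2)^{-1}I_k. \tag{3.7}$$

By (3.5), $X_c+t\Delta\in L$ for $|t|\le\tau$, where $(Nd)^{-O(1)}\le\tau\le1$. Consider

$$Q(X)=\det H(X)\,\det X\,\det\big(U^TE(X)U\big).$$

We have $U^TEU=B\operatorname{diag}(H,X)^{-1}B'$ with constant matrices $B,B'$. Up to sign, $Q$ is thus the determinant of $\operatorname{diag}(H,X)$ bordered by $B$, $B'$ and a zero block. It is a polynomial of degree at most $n+2m$. On $L_1$, (3.3) and the Cauchy–Binet formula give

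$$|Q|\le4^{m+k}\,\theta\,\max_L\det H .$$

To extend this bound to $L$, note that $(\det H)^{1/n}$ is concave there, by Minkowski's determinant inequality for $\operatorname{diag}(H_1,\dots,H_s)$. Therefore

$$\{(X,u)\in L\times\mathbb R^n:\ |u|^n\le\det H(X)\}$$

is a convex body. By (3.4), the part above $L_1$ has at least one tenth of its volume. Applying (F2) to $Q$ on this body, and then (3.6), we obtain

$$\max_L|Q|\le(Nd)^{O(n+m)}\,\varepsilon^{k/2}\det H(X_c). \tag{3.8}$$

*Step 6 (Evaluation at the pole).* By Lemma 2.1, $H(X_c+t\Delta)=H(X_c)(I+tG)$, where $G$ has real eigenvalues. By (3.7), along this line

$$U^TEU=(1+t^2)^{-1}I_k-B_1(I+tG)^{-1}B_2$$

with constant $B_1,B_2$. Define

$$\chi(t)=\det\begin{bmatrix}I+tG&B_2\\(1+t^2)B_1&I_k\end{bmatrix}=\frac{(1+t^2)^k\,Q(X_c+t\Delta)}{\det H(X_c)\,\det(X_c+t\Delta)}.$$

The first expression shows that $\chi$ is a polynomial of degree at most $n+2k$, and that

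$$|\chi(i)|=|\det(I+iG)|\ge1 .$$

On $L$ we have $|\det X|\ge(9/10)^{2m}$. The second expression and (3.8) therefore give $|\chi|\le(Nd)^{O(n+m)}\varepsilon^{k/2}$ on $[-\tau,\tau]$. By (F4),

$$1\le(Nd)^{O(n+m)}\varepsilon^{k/2}.$$

Since $k\ge m/2$, this proves (3.1). ∎

*Corollary 3.1:* If $\varepsilon\le(Nd)^{-2C_0}$, an NN of degree $d$ that is $\varepsilon$-accurate on $\Omega_\gamma$ has

$$n\ge\min\left\{\frac{m^2}8,\ \frac{N\log(1/\varepsilon)}{2C_0\log(Nd)}\right\}.$$

*Corollary 3.2:* If NN's of a fixed degree and a fixed size $n$ achieve arbitrarily high accuracy on $\Omega_\gamma$, then $n>(N-1)^2/32$.

The second corollary covers penalty methods whose weights tend to infinity, since the coefficients are unrestricted.

### B. Dependence on the Eigenvalue Gap

We now drop the restriction on the degree and consider NN's that track a varying matrix. The derivative of $v$ can be of order $1/\gamma$, and we measure the error on this scale.

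*Theorem 3.2:* Let an NN have a regular response on $\Omega_\gamma$ such that

$$|Dw(R)[Y]-Dv(R)[Y]|\le(\varepsilon/\gamma)\|Y\|_F \tag{3.9}$$

for all $R\in\Omega_\gamma$ and all symmetric $Y$. Then

$$n\ge\min\left\{\frac{m^2}4,\ \frac m{12\gamma}\log\frac1{34\varepsilon}\right\}. \tag{3.10}$$

*Proof:* Assume $n\le m^2/4$ and $34\varepsilon<1$. Let $z$ be the response at $R(\Sigma,0)$. Apply Lemma 2.2 to the space of $C$ with $g_X[\Gamma(C)]=0$. Put $\delta=6\gamma\le1$ and

$$R_t=R(\Sigma+t\Gamma(C)/\delta,\,0),\qquad-1\le t\le1 .$$

The nonzero eigenvalues of $R_t$ have magnitudes between $3\gamma$ and $\sqrt{9\gamma^2+1/4}<1$, so $R_t\in\Omega_\gamma$. By Lemma 2.1,

$$F(t):=-V^T\,\partial_xw_\perp(R_t)\,V=B_1(I+tG)^{-1}B_2,$$

and the eigenvalues of $G$ lie in $(-1,1)$. By (2.5), (2.6) and (3.9),

$$\|F(t)-f(t)I_k\|\le3\sqrt2\,\varepsilon\quad(|t|\le1),\qquad f(t)=\frac{\delta^2}{\delta^2+t^2}. \tag{3.11}$$

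We apply the Blaschke product method of rational approximation [21] to the determinant of this error. Write the eigenvalues of $G$ as $2c_j/(1+c_j^2)$ with $-1<c_j<1$. Put

$$t=\frac{\zeta+\zeta^{-1}}2,\qquad\rho=\sqrt{1+\delta^2}-\delta,\qquad b(\zeta)=\frac{\zeta^2+\rho^2}{1+\rho^2\zeta^2}.$$

Substitution gives $bf=(1-\rho^2)^2\zeta^2/(1+\rho^2\zeta^2)^2$, which is holomorphic on the closed unit disc. Therefore

$$h(\zeta)=\det\begin{bmatrix}2\zeta I+(1+\zeta^2)G&2\zeta B_2\\-bB_1&-bfI_k\end{bmatrix}\prod_{j=1}^n\frac{1+c_j^2}{2(1+c_j\zeta)^2}$$

is also holomorphic there. Taking a Schur complement, we get

$$h(\zeta)=\det(bF-bfI_k)\prod_{j=1}^n\frac{\zeta+c_j}{1+c_j\zeta}.$$

On the unit circle, $b$ and the $n$ factors have modulus one, so $|h|\le(3\sqrt2\,\varepsilon)^k$.

At $\zeta=i\rho$ we have $t=-i\delta$ and $b=0$. The matrix $F$ is finite there because its poles are real. Further, $|bf|=1/(4(1+\delta^2))\ge1/8$, and each of the $n$ factors has modulus at least $\rho$. The maximum principle gives

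$$8^{-k}\rho^n\le(3\sqrt2\,\varepsilon)^k .$$

Since $\log(1/\rho)\le\delta=6\gamma$, $24\sqrt2<34$ and $k\ge m/2$, (3.10) follows. ∎

*Corollary 3.3:* Replace (3.9) by the conditions that $|w-v|\le\varepsilon$ and that $w$ is $C^2$ with $|D^2w[Y,Y]|\le\Lambda\gamma^{-2}\|Y\|_F^2$ on $\Omega_\gamma$, where $\Lambda\ge1$. Then (3.10) holds with $96\sqrt{\Lambda\varepsilon}$ in place of $34\varepsilon$.

*Proof:* We may assume $96\sqrt{\Lambda\varepsilon}<1$. From $R_t$, move $x$ a distance $s=\sqrt{\varepsilon/\Lambda}$ in any direction; the matrix stays in $\Omega_\gamma$. By (2.5) and Taylor's formula, the norm in (3.11) is at most

$$(2\varepsilon+s^2)/s+9\Lambda s\le12\sqrt{\Lambda\varepsilon}.$$

The rest of the proof is unchanged. ∎

### C. Discussion

The bounds depend on three features of the problem. If any one is removed, $O(N)$ neurons produce an exact eigenvector.

1) *The eigenvalue is interior.* For a positive definite matrix, (1.1) with $M=1$ gives a minimum eigenvector $w$. One further neuron $c$, minimizing $|e_0-cw|^2$, gives the projection $cw$.

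2) *The energy is affine in $R$.* Applying (1.1) to $R^2+I$ gives the middle eigenvector of every $R\in\Omega_\gamma$.

3) *The dynamics minimize an energy.* The following system has $2N$ variables and is affine in $R$:

$$\dot w=-Ry-(|w|^2-1)w,\qquad\dot y=Rw-y .$$

Let $\lambda=\lambda_{m+1}$. A middle eigenvector with $|w|^2=1-\lambda^2$, together with $y=\lambda w$, is an equilibrium. In the eigenbasis of $R$, the linearization has the blocks

$$\begin{bmatrix}\lambda^2&-\lambda_j\\\lambda_j&-1\end{bmatrix}\quad(j\ne m+1),\qquad\begin{bmatrix}3\lambda^2-2&-\lambda\\\lambda&-1\end{bmatrix}.$$

Each has negative trace and positive determinant, so the equilibrium is exponentially stable. The coupling between $w$ and $y$ is antisymmetric, which permits the nonreal poles that Lemma 2.1 excludes.

### D. Generalization to Repeated Eigenvalues

For exact NN's with a regular response, Lemma 2.1 also settles the problem of [1] at any position in the spectrum. Let $\mathcal M$ be the set of symmetric matrices having an eigenvalue $\lambda$ of multiplicity $D$, with $p$ eigenvalues below it and $q$ above it. Here $N=p+D+q$ and $p+q\ge1$.

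*Theorem 3.3:* Let $R_0\in\mathcal M$ and $1\le M\le D$. Consider NN's with a regular response on some neighborhood of $R_0$ in $\mathcal M$ whose output $W(R)$ consists of $M$ nonzero orthogonal eigenvectors for $\lambda$. The least number of neurons of such an NN is

$$pq+M(p+q). \tag{3.12}$$

*Proof:* Let $S_-,S,S_+$ be the spectral subspaces of $R_0$ below, at and above $\lambda$.

*Lower bound:* Suppose $Y=\Xi R-R\Xi$ with $\Xi$ skew-symmetric. Differentiating $(R-\lambda I)W=0$ along the curve $e^{t\Xi}Re^{-t\Xi}$ gives

$$YW+(R-\lambda I)\,DW(R)[Y]=0. \tag{3.13}$$

Every symmetric $Y$ that couples only distinct eigenspaces of $R$ has this form.

Consider the span of the matrices $uy^T+yu^T$ of two kinds. In the first, $u\perp S$ and $y$ is a column of $W(R_0)$. In the second, $u\in S_-$ and $y\in S_+$. This span has dimension (3.12). If $n$ is smaller, it contains a nonzero $\Delta$ with $g_R[\Delta]=0$. Then $DW(R_0)[\Delta]=0$, and (3.13) gives $\Delta W=0$. Hence $\Delta$ has no component of the first kind.

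For small $t$, the matrix $R_t=R_0+t\Delta$ thus lies in $\mathcal M$ with the same $\lambda$ and $S$. By Lemma 2.1, it also has the same $W$. Let $y$ be the first column of $W$. Apply (3.13) at $R_t$ with $Y=uy^T+yu^T$, where $u\perp S$. The component of $Dy(R_t)[Y]$ in $S^\perp$ is

$$-|y|^2\big((R_t-\lambda I)|_{S^\perp}\big)^{-1}u .$$

By (2.3), this inverse is a rational function of $t$ with only real poles. But a fixed congruence takes $(R_t-\lambda I)|_{S^\perp}$ to

$$\begin{bmatrix}-I_p&tC\\tC^T&I_q\end{bmatrix},\qquad C\ne0 .$$

Its determinant, $\pm\det(I+t^2C^TC)$, vanishes at $t=i/\|C\|$. This is a contradiction.

*Upper bound:* We use the weighted trace principle of [2], [3]. Fix an $M$-dimensional subspace $S'\subset S$, and put $\mathcal U=S_-\oplus S'\oplus S_+$. Pairs $(\Pi_-,\Pi_0)$ of mutually orthogonal projectors in $\mathcal U$, of ranks $p$ and $M$, form a manifold of dimension (3.12). In a chart around $(S_-,S')$, take the energy $\operatorname{tr}\big(R(2\Pi_-+\Pi_0)\big)$.

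For $R$ near $R_0$, the spectral projectors of the compression of $R$ to $\mathcal U$ give a stationary point. The second variation is a sum of squares of rotation angles between the three blocks. Each coefficient is the product of a positive difference of weights and a positive eigenvalue gap. The response is therefore regular.

For $R\in\mathcal M$, the eigenspace of $\lambda$ meets $\mathcal U$ in dimension at least $M$, since $\mathcal U$ has codimension $D-M$. The compression has only $M$ eigenvalues near $\lambda$, so this intersection is the range of $\Pi_0$. As output, apply $\Pi_0$ to a fixed basis of $S'$ and orthonormalize. ∎

In the setting of [1] we have $pq=0$, and (3.12) equals $M(N-D)$. An interior eigenvalue adds exactly $pq$ neurons.

## IV. NETWORKS THAT ATTAIN THE BOUNDS

We now check that standard constructions match Theorems 3.1 and 3.2.

*Theorem 4.1:* Let $0<\varepsilon\le1/100$. On $\Omega_\gamma$ there are NN's of the following kinds.

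1) An NN of degree two with $O(N\gamma^{-1}\log(1/\varepsilon))$ neurons that is $\varepsilon$-accurate and has a regular response satisfying (3.9).

2) An NN of degree four with $N^2-1$ neurons, all of whose settling states are unsaturated and give $v(R)$ exactly.

3) An NN with $N(N+1)/2$ neurons and a regular response with $w=v$.

*Proof:* 1) Put $y_0=e_0/2$, and let stage $j$ minimize $|y_j|^2-2y_j^TRy_{j-1}$. Then $y_j=R^je_0/2$. With $2\ell$ stages, a linear output gives $\varphi(R)e_0$ for any polynomial $\varphi$ of degree at most $2\ell$.

Put $\sigma=\gamma/2$. Let $\kappa(u)$ be the Chebyshev polynomial of degree $\ell$ evaluated at $1+(\sigma^2-u^2)/2$, scaled to have integral one over $[-\sigma,\sigma]$. Before scaling, it is positive on this interval, at least $\frac12e^{\ell\sigma/2}$ for $|u|\le\sigma/2$, and at most one in magnitude for $\sigma\le|u|\le2$. Hence $|\kappa|\le2\vartheta/\sigma$ on the last set, where $\vartheta=e^{-\ell\gamma/4}$. Take

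$$\varphi(\lambda)=\int_{\lambda-3\sigma}^{\lambda+3\sigma}\kappa(u)\,du .$$

Compare $\varphi$ with the function that equals one for $|\lambda|\le\gamma$ and zero for $2\gamma\le|\lambda|\le1$. On these three intervals, the difference has magnitude at most $12\vartheta$ and its derivative at most $8\vartheta/\gamma$. Its divided differences are thus at most $24\vartheta/\gamma$ in magnitude.

In an eigenbasis, the derivative of a matrix function multiplies the entries of $Y$ by its divided differences [22]. Both accuracy conditions therefore hold for $\ell=\lceil4\gamma^{-1}\log(24/\varepsilon)\rceil$.

2) For $N\times m$ matrices $W_\pm$, minimize

$$\mp\operatorname{tr}(W_\pm^TRW_\pm)+\|W_\pm^TW_\pm-I\|_F^2 ,$$

as in [5]. Up to a term independent of $W_\pm$, this equals $\|W_\pm W_\pm^T-(I\pm R/2)\|_F^2$. By the Eckart–Young theorem, $W=[W_-,W_+]$ spans the orthogonal complement of the middle eigenvector, and its squared singular values lie in $(1/2,3/2)$.

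A last stage minimizes $|e_0-Wc|^2$ over $c\in\mathbb R^{2m}$, and the output is $e_0-Wc=v(R)$. All variables have magnitude below two, so halving them places them in the open cube. Their number is $2mN+2m=N^2-1$.

3) Minimize $\|Z\|_F^2-2\operatorname{tr}(ZR)$ over symmetric $Z$, which gives $Z=R$. Since $v$ extends smoothly to a neighborhood of the closure of $\Omega_\gamma$, a cutoff of this extension serves as $\psi$. ∎

For fixed $\gamma$ and $d\ge4$, parts 1 and 2 show that Corollary 3.1 is sharp to a factor of order $\log N$. For $\varepsilon\le1/100$, parts 1 and 3 show that the least size under the hypotheses of Theorem 3.2 is

$$\Theta\big(\min\{N^2,\ N\gamma^{-1}\log(1/\varepsilon)\}\big),$$

with absolute constants.

## V. CONCLUSION

We have studied the estimation of interior eigenvectors by NN's whose energies are affine in the matrix. The NN of Mathew and Reddy is exact with $N$ neurons per vector. For the middle eigenvector of an indefinite matrix, no cascade of polynomial energies with unsaturated minimizers and a polynomial output is exact with fewer than order $N^2$ neurons. At fixed degree, fixed gap and high accuracy, such cascades improve on the standard constructions by at most a logarithmic factor. For regular responses that approximate the derivative, they improve by at most a constant factor, uniformly in the gap. We have not determined whether the factor $\log(Nd)$ in Corollary 3.1 is necessary, or whether the factor $1/\gamma$ persists without the regularity assumptions of Section III-B.
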